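\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bh}{\mathbf h}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{On the Interpolation Error of Nonlinear Attention:\\ A Short Proof via Four-Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The features produced by an Attention layer depend nonlinearly on the whole input
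sequence, which makes exact performance formulas hard to obtain. Liao, Liu, Hou, Zou
and Ling found one: the limiting interpolation error of entry-wise Attention on
signal-plus-noise tokens, when the sequence length and the dimension grow
proportionally.

We give a shorter, self-contained proof of their theorem. An estimate on four tokens
shows that the nonlinear part of the kernel acts as independent noise. One
leave-one-out computation on a $3\times3$ block matrix then yields every limit in the
formula. No bound on the spectral norm of the kernel matrix is needed. The proof
covers sub-exponential noise, possibly discrete or skewed, and nonlinearities with
kinks. We also make explicit three conditions that the original statement leaves
implicit, and show that none of them can be deleted.
\end{abstract}

\section{Introduction}

Attention mixes $n$ tokens in $\RR^p$ with weights that are nonlinear functions of
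their inner products. To measure what the resulting features can fit, one may train a
ridge readout on them and record its training error. Liao et al.~\cite[Theorem~1]{LLHZL}
computed the limit of this \emph{interpolation error} as $p/n\to c\in(0,\infty)$.

The difficulty is the resolvent of $KSK$, where $S$ is the Gram matrix of the noise
and $K$ is an entry-wise function of that same matrix. The argument of \cite{LLHZL}
separates signal from noise using the spectral norm bound of Fan and
Montanari~\cite{FM}. It then removes a token, projects the other tokens off its
direction, and tracks the resulting rank-six perturbation. Eight scalar equations are
derived one at a time, along with eleven auxiliary deterministic equivalents.

In this paper we replace these steps by two observations. First, the quantities
tracked in \cite{LLHZL} all come from the inverse of one block matrix that is
\emph{linear} in $K$ and $S$. Second, a leave-one-out analysis of that matrix only
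requires the nonlinear part of the kernel to have a small mean around a cycle of four
tokens.

\subsection{Our Contribution}

\begin{enumerate}
\item Lemma~\ref{lem:lin} proves the four-cycle estimate by counting degrees in an
Edgeworth expansion. It also separates signal from noise, with the ordinary central
limit theorem in place of a kernel norm bound.
\item Proposition~\ref{prop:DE} obtains all the deterministic equivalents at once,
from two $3\times3$ matrix equations. Tokens are deleted but never projected.
\item Theorem~\ref{thm:main}, the main theorem of \cite{LLHZL}, follows by a
finite-rank resolvent identity. Proposition~\ref{prop:same} checks that our constants
are theirs; it plays no role in the proof of convergence.
\end{enumerate}
The only random matrix result we quote is the norm bound for a matrix with
i.i.d.\ entries. No lemma of \cite{LLHZL} is assumed.

\subsection{Related Work}

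\paragraph{Random matrix analyses of Attention.}
The model, the formula and the final finite-rank step are due to \cite{LLHZL}; we know
of no other proof of their theorem. Hayase and Karakida~\cite{HK} prove Gaussian
equivalence for the spectrum of multi-head softmax Attention. They take deterministic
inputs and Gaussian queries independent of the keys, which is a different setting.

\paragraph{Inner-product kernel matrices.}
Splitting the kernel into a linear part and a Wigner-like remainder goes back to Cheng
and Singer~\cite{CS}, and was developed in \cite{DV,FM,LY,DLMY}. Our
equation~\eqref{eq:MDE} is a matrix-valued form of their cubic equation. El
Karoui~\cite{EK} used traces of fourth powers to bound Taylor remainders of kernel
matrices. Liao and Couillet~\cite{LC} studied mixture data at the present scaling, and
noted that a term proportional to $\one\one^\top$ is harmless for balanced classes.

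\paragraph{Borrowed techniques.}
Replacing a matrix polynomial by a linear block matrix is the linearization trick of
\cite{HT,An}, used in learning theory for instance in \cite{AP}. Four-cycles measure
quasirandomness in \cite{CGW}, and appear in Hall's condition for degenerate
$U$-statistics~\cite{Ha}. The use of concentrated quadratic forms in place of
independent coordinates follows \cite{BZ}.

\medskip\noindent\emph{Notations.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm and $e_j$ for basis vectors. The variable $\xi$ is standard Gaussian, and $\He_d$ is
the monic Hermite polynomial of degree $d$. For deterministic quantities, $\alpha_n\prec\beta_n$,
or $\alpha_n=O_\prec(\beta_n)$, means $\alpha_n=O(n^\epsilon\beta_n)$ for every $\epsilon>0$.
A random variable is \emph{tame} if its $L^q$ norm is $\prec1$ for every $q<\infty$. All
bounds are uniform in token and coordinate indices.

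\section{Setup and Preliminaries}

\begin{Definition}[\textbf{Attention on signal-plus-noise tokens}]
Let $X=\mu y^\top+Z\in\RR^{p\times n}$. The entries of $Z=[z_1,\dots,z_n]$ are i.i.d.\
from a fixed sub-exponential law with mean $0$ and variance $1$. For deterministic
$\mu,w_K,w_Q\in\RR^p$ and a function $f$ applied entry-wise, set
\[
K_X=f\big(X^\top(I_p+w_Kw_Q^\top)X/\sqrt p\big)/\sqrt p .
\]
\end{Definition}

\begin{Definition}[\textbf{Interpolation error}]
The training error of ridge regression of $y$ on $XK_X$, with penalty $\gamma>0$, is
\[
E_{\rm A}=-\frac{\gamma^2}{n}\,\frac{\partial}{\partial\gamma}\,y^\top Q(\gamma)y,
\qquad Q(\gamma)=\big(K_X^\top X^\top XK_X/n+\gamma I_n\big)^{-1}.
\]
\end{Definition}

\begin{Assumption}[High-dimensional asymptotics]\label{as:dim}
We have $p/n\to c\in(0,\infty)$, and $\|\mu\|,\|w_K\|,\|w_Q\|$ are bounded.
\end{Assumption}

\begin{Assumption}[Nonlinearity]\label{as:f}
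The function $f$ is bounded near $+\infty$, satisfies $|f(s)|\le C_1e^{C_2|s|}$, and has
$\EE f(\xi)=\EE\,\xi^2f(\xi)=0$.
\end{Assumption}

Throughout, we put
\[
a=\EE\,\xi f(\xi),\quad \nu=\EE f(\xi)^2,\quad b^2=\nu-a^2,\quad
\kappa=\EE Z_{11}^3,\quad \beta=\frac{\kappa^2}{6}\,\EE\,\He_3(\xi)f(\xi),\quad
\eta=\frac\gamma c .
\]

\begin{Assumption}[Implicit conventions]\label{as:conv}
\leavevmode
\begin{enumerate}
\item[(a)] $f$ is the integral of an almost everywhere continuous function $f'$ with
$|f'(s)|\le C_1e^{C_2|s|}$.
\item[(b)] $y$ is independent of $Z$, its entries are uniformly sub-exponential, and
$\|y\|^2/n\to1$ in probability.
\item[(c)] Either $\beta=0$, or $\one^\top y/n\to0$ in probability.
\end{enumerate}
\end{Assumption}

\begin{Remark}[Comparison of hypotheses]\normalfont
Assumptions~\ref{as:dim} and~\ref{as:f} are those printed in \cite{LLHZL}, except that we
do not need $a\ne0$. Assumption~\ref{as:conv} is not printed there, but it is weaker than
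what the proof there uses. That proof takes $y_i=\pm1$ and $f$ smooth, and applies to both
$f$ and $f'$ a norm bound stated for symmetric noise and exponentially bounded
functions. Section~\ref{sec:role} shows that the theorem is false if any one of
(a), (b), (c) is deleted.
\end{Remark}

\begin{Definition}[\textbf{Four-cycle mean and probes}]
For a symmetric kernel $k$ on $\RR^p\times\RR^p$, let
\[
\square(k)=\EE\big[k(z_1,z_2)k(z_2,z_3)k(z_3,z_4)k(z_4,z_1)\big].
\]
Let $A=Z/\sqrt p$ and $S=A^\top A$. A \emph{probe} is a vector $u=x+A^\top\theta$, where
$x\in\RR^n$ and $\theta\in\RR^p$ are deterministic of bounded norm and
$\|x\|_\infty\prec n^{-1/2}$. A second probe is written $u'=x'+A^\top\theta'$.
\end{Definition}

\section{Main Technical Results}

We first split $K_X$ into noise and a term of finite rank. We then analyze the noise,
and finally restore the finite-rank term. Let $M_1=M_2=[\mu,\ w_K]$ and
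$M_3=[\mu,\ w_Q]$. As in \cite{LLHZL}, set $U_K=[y/\sqrt p,\ A^\top M_1]$,
$V_Q=[y/\sqrt p,\ A^\top M_3]$ and
\[
\Sigma_K=a\mat{\|\mu\|^2+\mu^\top w_Kw_Q^\top\mu&1&\mu^\top w_K\\1&0&0\\\mu^\top w_Q&0&1},
\qquad
\Sigma_X=c\mat{\|\mu\|^2&1&0\\1&0&0\\0&0&0}.
\]

\begin{Lemma}[\textbf{Linearization with a quasirandom remainder}]\label{lem:lin}
Under Assumptions~\ref{as:dim}, \ref{as:f} and \ref{as:conv}(a,b), there are deterministic
symmetric kernels $k=k_p$ with
\begin{equation}\label{eq:box}
\|k\|_\infty\prec1,\qquad \EE\,k(z_1,z_2)^4=O(1),\qquad
\square(k)\prec n^{-5/2},\qquad \square(k^2-b^2)\prec n^{-1/2},
\end{equation}
for which the following holds. Let $W_{ij}=k(z_i,z_j)/\sqrt p$ for $i\neq j$, let
$W_{ii}=0$, and put
\[
K=a(S-I_n)+W,\qquad \tilde K=K+U_K\Sigma_KV_Q^\top+\beta\,\one\one^\top/p .
\]
Then $\|K_X-\tilde K\|\to0$ in probability.
\end{Lemma}

The proof is in Appendix~\ref{app:lin}. From here on, we use nothing about $k$ beyond
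\eqref{eq:box}.

Let $Q_0=(KSK+\eta I_n)^{-1}$, and let $\bP$ be the block column with blocks
$P_1=SK$, $P_2=K$, $P_3=I_n$. Multiplying out shows that
\begin{equation}\label{eq:pencil}
\bL=\mat{0&-I&K\\-I&S&0\\K&0&\eta I}
\quad\text{has inverse}\quad
\bG=\bP Q_0\bP^\top-\bN,\qquad \bN=\mat{S&I&0\\I&0&0\\0&0&0}.
\end{equation}
Thus $\bG$ contains all nine products $P_jQ_0P_l^\top$. Moreover
$\bL=J\otimes I+B\otimes S+C\otimes W$, with
\[
J=\mat{0&-1&-a\\-1&0&0\\-a&0&\eta},\qquad
B=\mat{0&0&a\\0&1&0\\a&0&0},\qquad
C=\mat{0&0&1\\0&0&0\\1&0&0}.
\]
We also use the $3\times3$ matrices $N=e_1e_1^\top+e_1e_2^\top+e_2e_1^\top$ and
$\tilde N=N/c+e_1e_1^\top/c^2$.

\begin{Proposition}[\textbf{Deterministic equivalents for the noise}]\label{prop:DE}
The equations
\begin{equation}\label{eq:MDE}
\Gamma\Big(J+B-B\tilde\Gamma B-\frac{b^2}{c}\,C\Gamma C\Big)=I_3,
\qquad (cI_3+\Gamma B)\,\tilde\Gamma=\Gamma
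\end{equation}
have exactly one solution on $\eta>0$ for which $\Gamma+N=\int(t+\eta)^{-1}\varrho(dt)$
with $\varrho$ a finite positive semidefinite matrix measure on $[0,\infty)$. Put
$\Omega=(\Gamma+N)/c$ and $\tilde\Omega=\tilde\Gamma+\tilde N$. For any probes $u,u'$,
\begin{equation}\label{eq:iso}
u^\top P_jQ_0P_l^\top u'=c\,x^\top x'\,\Omega_{jl}+\theta^\top\theta'\,\tilde\Omega_{jl}+o_P(1).
\end{equation}
Also $\frac1p\tr P_jQ_0P_l^\top\to\Omega_{jl}$ and
$\frac1p\tr SP_jQ_0P_l^\top\to\tilde\Omega_{jl}$ in probability.
\end{Proposition}

The proof is in Appendix~\ref{app:DE}. Now let $(\sigma_1,\sigma_2,\sigma_3)=(c,1,1)$,
$\Pi_0=\frac1c\diag(1,M_1^\top M_1)$ and $\Pi_1=\diag(1,\frac{1+c}{c}M_1^\top M_1)$.
Define two $9\times9$ matrices by their $3\times3$ blocks:
\begin{align}
[\Delta(\gamma)]_{jl}&=\sigma_j\sigma_l\diag\big(\Omega_{jl},\ \tilde\Omega_{jl}M_j^\top M_l\big),
\label{eq:Delta}\\
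\Lambda&=\mat{0&0&\Sigma_K\\0&\Sigma_X&\Sigma_X\Pi_0\Sigma_K\\
\Sigma_K^\top&\Sigma_K^\top\Pi_0\Sigma_X&\Sigma_K^\top(\Pi_1+\Pi_0\Sigma_X\Pi_0)\Sigma_K}.
\label{eq:Lambda}
\end{align}

\begin{Theorem}[\textbf{Interpolation error of Attention}, {\cite[Theorem~1]{LLHZL}}]\label{thm:main}
Let Assumptions~\ref{as:dim}--\ref{as:conv} hold and fix $\gamma>0$. Then
$cI_9+\Lambda\Delta(\gamma)$ is invertible for large $n$, and $E_{\rm A}-\bar E_{\rm A}\to0$
in probability, where
\[
\bar E_{\rm A}=-\gamma^2c^2\,e_7^\top\big(cI_9+\Delta(\gamma)\Lambda\big)^{-1}
\Delta'(\gamma)\big(cI_9+\Lambda\Delta(\gamma)\big)^{-1}e_7 .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:main}. To recover the notation of \cite{LLHZL}, apply
transposition, cyclicity and $KSKQ_0=I-\eta Q_0$ to the traces in
Proposition~\ref{prop:DE}. This shows that the entries may be named as follows:
\begin{equation}\label{eq:names}
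\Omega=\mat{\delta_4&\delta_0&\delta_2\\\delta_0&\delta_3&\delta_1\\\delta_2&\delta_1&m/c},
\qquad
\tilde\Omega=\mat{\delta_7&\delta_4&\delta_6\\\delta_4&\delta_0&\delta_2\\\delta_6&\delta_2&\delta_5},
\qquad \delta_0=\frac{1-\eta m}{c}.
\end{equation}
Then $m,\delta_1,\dots,\delta_7$ are the limiting traces that carry these names in
\cite{LLHZL}, and \eqref{eq:Delta}--\eqref{eq:Lambda}, multiplied out, are the matrices
listed there. The next result, proved in Appendix~\ref{app:same}, completes the comparison.

\begin{Proposition}[\textbf{Agreement of the constants}]\label{prop:same}
The functions $m,\delta_1,\dots,\delta_7$ in \eqref{eq:names} form the unique Stieltjes
transform solution of the scalar system of \cite{LLHZL}, recalled in \eqref{eq:scalar}.
\end{Proposition}

\section{Role of the Implicit Conventions}\label{sec:role}

In this section $\mu=w_K=w_Q=0$, so that $\bar E_{\rm A}=-\gamma^2m'(\gamma)/c$.

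\begin{Remark}[Regularity and normalization]\normalfont
Take Rademacher noise and $y_i=\pm1$. Let $f(s)=se^{-s^2}$, redefined to be $0$ on the
countable set $\bigcup_p\mathbb Z/\sqrt p$. Assumption~\ref{as:f} holds, but $K_X=0$ and
$E_{\rm A}=1$. By \eqref{eq:scalar}, $1/m-\eta\to\nu/c+a^2/c^2>0$ as $\eta\to\infty$. So $m$
is not the transform of a point mass at $0$, and $\bar E_{\rm A}<1$. Hence (a) cannot be
deleted. Neither can (b), since doubling $y$ multiplies $E_{\rm A}$ by four and leaves
$\bar E_{\rm A}$ unchanged.
\end{Remark}

\begin{Remark}[Skewed noise with unbalanced targets]\normalfont
Take $y=\one$ and $f=\tanh$. Here $\EE\,\He_3f=\mathrm{Cov}(\xi^2,\cosh^{-2}\xi)<0$, so
two-point noise laws realize every $\beta\le0$. Replacing $K$ by $\tilde K$ adds
$\beta C\otimes\one\one^\top/p$ to $\bL$. For large $\gamma$, Lemma~\ref{lem:lin},
Proposition~\ref{prop:DE} and the Woodbury identity therefore give
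\[
\frac cn\,y^\top Q(\gamma)y\ \to\ \Big[\Gamma\big(I_3+\tfrac\beta cC\Gamma\big)^{-1}\Big]_{33}
=\frac{m}{(1+\beta\delta_2)^2+\beta^2m(1-c\delta_4)/c^2}.
\]
For such $\gamma$ we have $m(1-c\delta_4)>0$, so this limit differs from $m$ once $|\beta|$ is
large. Both functions vanish as $\gamma\to\infty$, so their derivatives differ at some
$\gamma$. At that point $E_{\rm A}-\bar E_{\rm A}\not\to0$, by the convexity argument of
Appendix~\ref{app:main}. Hence (c) cannot be deleted.
\end{Remark}

\section{Conclusion and Perspectives}

The formula of \cite{LLHZL} follows from a four-cycle estimate and a Schur complement.
The proof of Proposition~\ref{prop:DE} never uses that $k$ is a function of an inner
product. It therefore applies to any symmetric score whose nonlinear part satisfies
\eqref{eq:box}. It would be interesting to find an analogue of this condition for
dependent tokens.

\newpage
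\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Mathematical Proofs}

Appendix~\ref{app:tools} collects standard tools. The other subsections prove the results
in the order in which they were stated.

\subsection{Useful Lemmas}\label{app:tools}

Besides the usual inequalities for independent sums, we quote three facts.
\begin{enumerate}
\item[(F1)] For every $q<\infty$, $\EE\|A\|^q=O(1)$ \cite{Se}.
\item[(F2)] (Efron--Stein, \cite[Theorem~3.1]{BLM}.) If $Y,Y_1,\dots,Y_n$ are square
integrable functions of $Z$ and $Y_i$ does not depend on $z_i$, then
$\mathrm{Var}\,Y\le\sum_i\EE(Y-Y_i)^2$.
\item[(F3)] (Expansion of characteristic functions, \cite[\S9]{BR}.) Let $\zeta\in\RR^4$ be
centered, with identity covariance and all moments finite. Let $\kappa_j(\omega)$ be the
$j$th cumulant of $\omega^\top\zeta$. Define polynomials $\pi_r$ by the formal identity
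$\sum_{r\ge0}t^r\pi_r=\exp(\sum_{j\ge3}t^{j-2}\kappa_j/j!)$. Let $s$ be the sum of $p$
independent copies of $\zeta/\sqrt p$. For some $\epsilon_0>0$, uniformly in
$\|\omega\|\le\epsilon_0\sqrt p$,
\[
\EE e^{\mathrm i\omega^\top s}=e^{-\|\omega\|^2/2}\sum_{r=0}^4p^{-r/2}\pi_r(\mathrm i\omega)
+O\big(p^{-5/2}e^{-\|\omega\|^2/8}\big).
\]
No density or non-lattice condition is required in this range.
\end{enumerate}

We often drop tame factors from expectations. If $Y$ is tame and $Y'\ge0$ has a
polynomially bounded second moment, splitting on $\{|Y|\le n^\epsilon\}$ gives
$\EE|Y|Y'\le n^\epsilon\EE Y'+O(n^{-\infty})$. Here $O(n^{-\infty})$ means smaller than every
power of $n$. By Rosenthal's inequality, $\theta^\top z_i$ and $\sqrt p\,(S_{ii}-1)$ have bounded
moments of every order. In particular $\sqrt n\,u_i$ is tame for every probe $u$.

\begin{Lemma}[Inner products of probes]\label{lem:gram}
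For probes $u,u'$,
\[
u^\top u'=x^\top x'+\tfrac1c\,\theta^\top\theta'+o_P(1),\qquad
u^\top Su'=x^\top x'+\tfrac{1+c}{c^2}\,\theta^\top\theta'+o_P(1).
\]
\end{Lemma}
\begin{proof}
The first form is an independent sum with mean $x^\top x'+\frac np\theta^\top\theta'$ and
variance $\prec1/n$. In the second, the diagonal of $S$ contributes $u^\top u'+o_P(1)$. For
$i\ne j$, the term $u_iS_{ij}u'_j$ has mean $\theta^\top\theta'/p^2$ and $L^2$ norm
$\prec n^{-3/2}$. Its conditional mean given $z_i$, or given $z_j$, has $L^2$ norm
$\prec n^{-2}$. The sum of these terms therefore has variance $\prec n^2n^{-3}+n^3n^{-4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

\paragraph{The kernel.}
Let $g(s)=f(s)-as$. Then $\EE g(\xi)^2=b^2$ and
\begin{equation}\label{eq:herm}
\EE\,\He_d(\xi)g(\xi)=0\qquad(d=0,1,2).
\end{equation}
We cut $g$ off in space and in frequency, so that (F3) applies. Let $\ell=(\log p)^{2/3}$
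and $g_p(s)=g(s)\chi(s/\ell)$, where $\chi$ is smooth, equal to $1$ on $[-1,1]$ and supported
in $[-2,2]$. Let $\rho$ be a real even Schwartz function whose Fourier transform equals $1$
near $0$ and is supported in $[-\epsilon_0/4,\epsilon_0/4]$. Here $\epsilon_0$ is given by (F3)
for the vector $\zeta$ chosen below. Set
\[
h(s)=\int g_p(s-\tau/\sqrt p)\,\rho(\tau)\,d\tau,\qquad
k(z,z')=h(z^\top z'/\sqrt p)-\beta/\sqrt p .
\]
Since $e^{O(\ell)}\prec1$, the supremum and $L^1(\RR)$ norms of $g_p,g_p',h,h^2$ are $\prec1$,
and $\|h-g_p\|_\infty\prec p^{-1/2}$.

Write $s_{ij}=z_i^\top z_j/\sqrt p$. Outside an event of probability $O(n^{-\infty})$, we have
$\|z_2\|^2\le2p$ and $\|z_2\|_\infty\le p^{1/4}$. For such $z_2$, sub-exponentiality gives
$\EE[e^{\lambda s_{12}}\mid z_2]\le e^{O(\lambda^2)}$ for $|\lambda|\le\ell$. Hence
$\mathbb P(|s_{12}|>\ell/2)=O(n^{-\infty})$, and $g_p(s_{12})$ and $g_p'(s_{12})$ have bounded
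moments of every order. This proves the first two bounds in \eqref{eq:box}.

\paragraph{Four-cycles.}
Index four coordinates by the edges $e\in\{12,23,34,41\}$. The vector $(s_e)$ has the form
in (F3), with $\zeta_{ij}=Z_{1i}Z_{1j}$. A product of two or three of the $\zeta_e$, not all
equal, contains some $Z_{1i}$ exactly once, so it has mean zero. Thus $\zeta$ has identity
covariance and $\kappa_3(\omega)=\kappa^2\sum_e\omega_e^3$. The polynomial $\pi_r$ has degree at
most $3r$, and its part of degree $3r$ is $(\kappa_3/6)^r/r!$.

Let $\mathcal I$ be a set of $j\ge1$ edges. Compute $\EE\prod_{e\in\mathcal I}h(s_e)$ by Fourier
inversion and (F3), with $\omega_e=0$ for $e\notin\mathcal I$. The remainder contributes
$O_\prec(p^{-5/2})$. A monomial $\prod_{e\in\mathcal I}(\mathrm i\omega_e)^{d_e}$ contributes
\[
\prod_{e\in\mathcal I}\EE\,h^{(d_e)}(\xi)
=\prod_{e\in\mathcal I}\EE\,\He_{d_e}(\xi)g(\xi)+O(n^{-\infty}),
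\]
because both cutoffs only affect Gaussian tails. By \eqref{eq:herm}, the product vanishes
unless every $d_e\ge3$. This forces $r\ge j$. For $r=j$, the only surviving monomial is
$\prod_{e\in\mathcal I}(\mathrm i\omega_e)^3$, with coefficient $(\kappa^2/6)^j$. Therefore
\[
\EE\prod_{e\in\mathcal I}h(s_e)=(\beta/\sqrt p)^j+O_\prec(p^{-(j+1)/2}).
\]
Expanding $\prod_e(h(s_e)-\beta/\sqrt p)$ now gives
$\square(k)=p^{-2}(\beta-\beta)^4+O_\prec(p^{-5/2})$.

The Fourier support of $h^2$ also lies in the range of (F3). Keeping only the term $r=0$
gives $\EE\prod_{e\in\mathcal I}h(s_e)^2=b^{2j}+O_\prec(p^{-1/2})$. Replacing $h^2$ by $k^2$ costs
$O_\prec(p^{-1/2})$. Expanding as before proves the last bound in \eqref{eq:box}.

\paragraph{Separating the signal.}
Let $t=X^\top(I+w_Kw_Q^\top)X-Z^\top Z$, so that $at/p=U_K\Sigma_KV_Q^\top$. The matrix $t$ is a
sum of a fixed number of terms $\alpha\alpha'^\top$, where the entries of $\alpha,\alpha'$ have
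bounded moments of every order. With probability tending to one, all $|t_{ij}|\le p^{1/4}$, and
$|s_{ij}|\le\ell/2$ for all $i\ne j$. On this event, the off-diagonal part of $K_X-\tilde K$ is
$(R+t\odot\Xi)/p$. Here $\odot$ is the entry-wise product, $R$ and $\Xi$ have zero diagonal,
$\Xi_{ij}=g_p'(s_{ij})$, and
\begin{align*}
R_{ij}&=\sqrt p\,\big[g_p(s_{ij}+t_{ij}/\sqrt p)-h(s_{ij})\big]-t_{ij}g_p'(s_{ij})\\
&=\int\rho(\tau)\int_{-\tau}^{t_{ij}}\big[g_p'(s_{ij}+\tau'/\sqrt p)-g_p'(s_{ij})\big]\,d\tau'\,d\tau .
\end{align*}
The last line uses $\int\rho=1$ and $\int\tau\rho=0$. The diagonal of $K_X-\tilde K$ has norm
$o_P(1)$, since $\max_i|S_{ii}-1|=o_P(1)$ and $f$ is bounded near $+\infty$.

On the same event, $|R_{ij}|\le O(1+|t_{ij}|)\,\mathrm{osc}_{ij}+o(1)$, where $\mathrm{osc}_{ij}$ is
the oscillation of $g_p'$ within distance $2p^{-1/4}$ of $s_{ij}$. The $o(1)$ accounts for
$|\tau|>p^{1/4}$. The oscillation has bounded moments. It tends to $0$ in probability, by the
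central limit theorem and the almost everywhere continuity of $g'$. So the bound on $|R_{ij}|$
tends to $0$ in $L^2$, and $\|R\|_F=o_P(n)$.

Next, the central limit theorem for $(s_e)$ and uniform integrability give
\[
n^{-4}\,\EE\tr\Xi^4=\EE\prod_eg_p'(s_e)+O(1/n)\ \to\ \big(\EE g'(\xi)\big)^4=0,
\]
so $\|\Xi\|=o_P(n)$. Truncate the entries of $\alpha$ and $\alpha'$ at a level $\lambda$. The
truncated part of $(\alpha\alpha'^\top)\odot\Xi=\diag(\alpha)\,\Xi\diag(\alpha')$ has norm at most
$\lambda^2\|\Xi\|$. By H\"older's and Markov's inequalities, the rest has expected squared Frobenius
norm $O(n^2/\lambda)$. Letting $n\to\infty$ and then $\lambda\to\infty$ gives
$\|t\odot\Xi\|=o_P(n)$.\qed

\subsection{Proof of Proposition~\ref{prop:DE}}\label{app:DE}

\subsubsection{Preliminaries}

Let $z,z'$ be further independent copies of $z_1$, and put
$k_2(z,z')=\EE_{z_1}k(z_1,z)k(z_1,z')$. Then $\EE k_2^2=\square(k)$. For any square integrable
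$F$, Cauchy--Schwarz gives
\begin{equation}\label{eq:op}
\EE\big(\EE_z[k(z_1,z)F(z)]\big)^2=\EE\,k_2(z,z')F(z)F(z')\le\square(k)^{1/2}\,\EE F^2
\prec n^{-5/4}\,\EE F^2 .
\end{equation}
The same idea shows that a row of the kernel behaves like independent noise.

\begin{Lemma}[Linear and quadratic forms]\label{lem:quad}
Let $\phi_i=(k(z_j,z_i))_{j\ne i}$, $\psi=(z_i;\phi_i)$ and $D=\diag(I_p,b^2I_{n-1})$. Let the
vector $w$ and the matrix $H$ be functions of $(z_j)_{j\ne i}$ with $\|w\|,\|H\|_F\le1$. Then
\[
\EE(w^\top\psi)^2\prec1,\qquad \EE\big(\psi^\top H\psi-\tr DH\big)^2\prec n^{3/4}.
\]
\end{Lemma}
\begin{proof}
Write $z=z_i$, with coordinates $z(1),\dots,z(p)$. The parts that do not involve $\phi_i$
contribute $O(1)$, since these coordinates are independent. Every other part has the form
$\sum_\alpha c_\alpha F_\alpha(z)$, where the $c_\alpha$ do not depend on $z$,
$\sum c_\alpha^2\le2$, and $(F_\alpha)$ is one of the families
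\[
\{k(z_j,z)\}_j,\quad \{k(z_j,z)k(z_l,z)\}_{j<l},\quad \{z(r)k(z_j,z)\}_{r,j},\quad
\{k(z_j,z)^2-b^2\}_j .
\]
Expand $\EE_z(\sum c_\alpha F_\alpha)^2$. The pairs $\alpha,\alpha'$ that involve the same set of
tokens contribute $\prec1$, since $\|k\|_\infty\prec1$; for the third family, sum over $r$ first
and use $\EE zz^\top=I$. By Cauchy--Schwarz, the other pairs contribute at most
$2(\sum(\EE_zF_\alpha F_{\alpha'})^2)^{1/2}$. For such a pair,
\[
\EE(\EE_zF_\alpha F_{\alpha'})^2=\EE\,F_\alpha(z)F_{\alpha'}(z)F_\alpha(z')F_{\alpha'}(z').
\]
In the first three families, at least two tokens occur in exactly one of $\alpha,\alpha'$.
Integrating out two of them leaves $k_2(z,z')^2$ times a tame factor, so the expectation is
$\prec n^{-5/2}$. The first family has $O(n^2)$ pairs, and the next two have $O(n^4)$. The last
family has $O(n^2)$ pairs, each with expectation $\square(k^2-b^2)\prec n^{-1/2}$. Summing and
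taking square roots gives $n^{-1/4}$ for the first family and $n^{3/4}$ for the others.
\end{proof}

We use the following convention for block matrices. A $3\times3$ matrix acts on the block
index, while other matrices, vectors and traces act inside each block. Thus $u^\top\bG u'$,
$\tr\bG$ and $G_i=e_i^\top\bG e_i$ are $3\times3$ matrices. A superscript $(i)$ means that
token $i$ has been deleted.

\begin{Lemma}[A priori bounds]\label{lem:apriori}
For deterministic $x$ of bounded norm, $\|Kx\|$ is tame and bounded in $L^2$. If each of
$V,V'$ is $C$, $A$, or such an $x^\top$, then $\|V\bG V'^\top\|$ is tame. The same holds after
deleting a token.
\end{Lemma}
\begin{proof}
With $\bar k(z)=\EE_{z'}k(z,z')$, write
\[
\sqrt p\,(Wx)_i=\sum_{j\ne i}x_j\big(k(z_i,z_j)-\bar k(z_i)\big)+\bar k(z_i)\sum_{j\ne i}x_j .
\]
Given $z_i$, the first sum has independent centered terms. So it is bounded in $L^2$, and tame
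by Hoeffding's inequality. The second term contributes $O(\sum_i\bar k(z_i)^2)$ to $\|Wx\|^2$.
This is an independent sum of terms $\prec1$, with total mean $o(1)$ by \eqref{eq:op}, so it is
tame by Bernstein's inequality. Together with (F1), this proves the first claim.

Since $KSK\preceq Q_0^{-1}$, we have $\|AKQ_0^{1/2}\|\le1$, and hence
$\|SKQ_0^{1/2}\|\le\|A\|$. The matrix $C$ annihilates the middle block of $\bP$. So
$\|V\bP Q_0^{1/2}\|$ is tame for each choice of $V$, and \eqref{eq:pencil} gives the second claim.
\end{proof}

\subsubsection{Deleting one token}

The column of $\bL$ that couples token $i$ to the others is
\[
\bh_i=\big(B\otimes A^{(i)\top}z_i+C\otimes\phi_i\big)/\sqrt p .
\]
Put $r_i(u)=u_iI_3-\bh_i^\top\bG^{(i)}u^{(i)}$. Block inversion gives, for all vectors $u,u'$,
\begin{gather}
G_i^{-1}=J+S_{ii}B-\bh_i^\top\bG^{(i)}\bh_i,\qquad e_i^\top\bG u=G_i\,r_i(u),\label{eq:schur}\\
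u^\top\bG u'-u^{(i)\top}\bG^{(i)}u'^{(i)}=r_i(u)^\top G_i\,r_i(u').\label{eq:delete}
\end{gather}
Let $c_n=p/n$, $\Gamma_n=\frac1n\EE\tr\bG=\EE G_i$ and $\tilde\Gamma_n=\frac1p\EE\tr A\bG A^\top$.

\paragraph{The diagonal.}
By \eqref{eq:delete}, deleting a token changes $\bG$ by a matrix of rank at most three. By
Lemma~\ref{lem:apriori}, it therefore changes $\tr C\bG C$ and $\tr A\bG A^\top$ by tame amounts.
So these traces have variance $\prec n$, by (F2).

Each entry of $\bh_i^\top\bG^{(i)}\bh_i$ is a form $\psi^\top H\psi/p$, with $H$ independent of
$z_i$ and $\|H\|_F/\sqrt n$ tame. Lemma~\ref{lem:quad} now shows that $G_i^{-1}$ is within
$O_\prec(n^{-1/8})$ in $L^2$ of
\[
\Theta_n=J+B-B\tilde\Gamma_nB-\frac{b^2}{c_n}\,C\Gamma_nC .
\]
Since $\|G_i\|$ is tame, $G_i\Theta_n=I_3+O_\prec(n^{-1/8})$ in $L^2$. Taking expectations shows
that $\Theta_n$ is invertible for large $n$, with inverse $\Gamma_n+O_\prec(n^{-1/8})$. Hence
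\begin{equation}\label{eq:diag}
\Gamma_n\Theta_n=I_3+o(1),\qquad \|G_i-\Gamma_n\|_{L^2}\prec n^{-1/8}.
\end{equation}

\paragraph{Probes.}
For a probe $u$, the vector $u^{(i)}$ does not depend on $z_i$. By Lemma~\ref{lem:apriori}, each
entry of $\bh_i^\top\bG^{(i)}u^{(i)}$ is a form $w^\top\psi/\sqrt p$ with $\|w\|$ tame.
Lemma~\ref{lem:quad}, applied to $w$ and to $H=ww^\top$, gives
\begin{equation}\label{eq:r}
\EE\|r_i(u)\|^2\prec n^{-1},\qquad \EE\|r_i(u)\|^4\prec n^{-5/4}.
\end{equation}
By \eqref{eq:delete} and (F2), the entries of $u^\top\bG u'$ thus have variance $\prec n^{-1/4}$.
For the mean, \eqref{eq:schur}, \eqref{eq:diag} and \eqref{eq:r} give
\[
\EE\,u^\top\bG u'=\sum_i\EE\,u_iG_i\,r_i(u')=\Gamma_n\sum_i\EE\,u_i\,r_i(u')+O_\prec(n^{-1/8}).
\]
In each summand, integrate first over $z_i$, using
\[
\EE_{z_i}[u_i\bh_i]=\tfrac1p\,B\otimes A^{(i)\top}\theta+\tfrac1{\sqrt p}\,C\otimes\EE_{z_i}[u_i\phi_i].
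\]
By \eqref{eq:op}, the second term has $L^2$ norm $\prec n^{-9/8}$, so it contributes
$O_\prec(n^{-1/8})$ in total. In the contribution of the first term, \eqref{eq:delete} and
\eqref{eq:r} let us restore token $i$ at a total cost of $O_\prec(1/n)$. We obtain
\begin{equation}\label{eq:mean}
\EE\,u^\top\bG u'=x^\top x'\,\Gamma_n
+\frac1{c_n}\,\Gamma_n\big(\theta^\top\theta'I_3-B\,\EE\,\theta^\top A\bG u'\big)+O_\prec(n^{-1/8}).
\end{equation}
Take $x=x'=0$ and average over $\theta=\theta'\in\{e_1,\dots,e_p\}$. This gives
\begin{equation}\label{eq:second}
(c_nI_3+\Gamma_nB)\tilde\Gamma_n=\Gamma_n+o(1).
\end{equation}

\subsubsection{Passing to the limit}

By \eqref{eq:pencil}, $\Gamma_n+N$ is the Stieltjes transform of a positive semidefinite matrix
measure on $[0,\infty)$. Its mass is at most $\EE\|\bP\|_F^2/n$, which is $O(1)$ by (F1) and
$\EE k^4=O(1)$. By Helly's theorem, every subsequence has a further subsequence along which
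$\Gamma_n\to\Gamma$ for all $\eta>0$, with $\Gamma$ of the stated form. The matrices
$\tilde\Gamma_n$ are bounded, by $\|AKQ_0^{1/2}\|\le1$ and (F1). By \eqref{eq:diag} and
\eqref{eq:second}, any limit point $\tilde\Gamma$ solves \eqref{eq:MDE} together with $\Gamma$.
The second equation of \eqref{eq:MDE} implies
\[
(cI_3+\Gamma B)(I_3-\tilde\Gamma B)=cI_3 .
\]
So $cI_3+\Gamma B$ is invertible, and $\Gamma$ determines $\tilde\Gamma$.

For uniqueness, put $\varepsilon=\eta^{-1/6}$ and
$D_\varepsilon=\diag(\varepsilon^{-1},\varepsilon,\varepsilon^3)$, and write
$\Gamma=D_\varepsilon YD_\varepsilon$. Since $\Gamma=-N+O(1/\eta)$, the matrix $Y$ stays bounded as
$\eta\to\infty$. We have $D_\varepsilon BD_\varepsilon=\varepsilon^2B$ and
$D_\varepsilon CD_\varepsilon=\varepsilon^2C$, so \eqref{eq:MDE} becomes
\[
Y^{-1}=D_\varepsilon(J+B)D_\varepsilon
-\varepsilon^4\Big[B(cI_3+\varepsilon^2YB)^{-1}YB+\frac{b^2}{c}\,CYC\Big].
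\]
Two solutions therefore satisfy
$\|Y_1-Y_2\|=\|Y_1(Y_2^{-1}-Y_1^{-1})Y_2\|=O(\varepsilon^4)\|Y_1-Y_2\|$. They agree for large
$\eta$, and so for all $\eta>0$ by analyticity. Hence the full sequences $\Gamma_n$ and
$\tilde\Gamma_n$ converge.

Now \eqref{eq:mean} with $x=0$ gives $\EE\,\theta^\top A\bG u'=\theta^\top\theta'\tilde\Gamma+o(1)$.
Substitute this back into \eqref{eq:mean} and use the variance bound to get
\begin{equation}\label{eq:isoG}
u^\top\bG u'=x^\top x'\,\Gamma+\theta^\top\theta'\,\tilde\Gamma+o_P(1).
\end{equation}
Lemma~\ref{lem:gram} says that $u^\top\bN u'=x^\top x'N+\theta^\top\theta'\tilde N+o_P(1)$. Adding
the two proves \eqref{eq:iso}. The trace limits follow in the same way from \eqref{eq:diag}, the
concentration of $\tr A\bG A^\top$, and the elementary limits $\frac1n\tr S\to1$ and
$\frac1n\tr S^2\to1+1/c$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

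It suffices to argue along subsequences on which the inner products of $\mu,w_K,w_Q$ converge.
We may then replace $\Lambda$, $\Delta$ and $\Delta'$ by their limits. With probability tending to
one, $\|y\|^2\le2n$ and $\|y\|_\infty\le\log^2n$. Conditionally on such $y$, the columns of $U_K$
and $V_Q$ are probes. Suppose first that $\beta=0$.

\paragraph{Replacing the kernel.}
Let $F=XK_X/\sqrt p$ and $\tilde F=X\tilde K/\sqrt p$. By Lemma~\ref{lem:lin} and (F1),
$\|F-\tilde F\|=o_P(1)$. The matrix $(F^\top F+\eta I)^{-1}$ is a block of the inverse of
$\left[\begin{smallmatrix}\eta I&F^\top\\F&-I\end{smallmatrix}\right]$. That inverse has norm at
most $1/\min(\eta,1)$ for every $F$, so it is Lipschitz in $F$. Since also $p/n\to c$,
\[
\|Q(\gamma)-\tilde Q\|=o_P(1),\qquad \tilde Q=(c\tilde F^\top\tilde F+\gamma I)^{-1}.
\]

\paragraph{The finite-rank term.}
We have $cX^\top X/p=cS+U_K\Sigma_XU_K^\top$. Multiplying out gives
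\[
\tilde Q^{-1}=cQ_0^{-1}+U\Lambda_nU^\top,\qquad U=[cKSU_K,\ KU_K,\ V_Q],
\]
where $\Lambda_n$ is \eqref{eq:Lambda} with $U_K^\top U_K$ and $cU_K^\top SU_K$ in place of $\Pi_0$
and $\Pi_1$. In probability, $\Lambda_n\to\Lambda$ by Lemma~\ref{lem:gram}, and
$\Delta_n=U^\top Q_0U\to\Delta$ by \eqref{eq:iso}. For $Y_n=U^\top\tilde QU$, the resolvent
identity gives
\begin{equation}\label{eq:wood}
Y_n(cI+\Lambda_n\Delta_n)=\Delta_n,\qquad (I-\Lambda_nY_n)(cI+\Lambda_n\Delta_n)=cI .
\end{equation}
By Lemma~\ref{lem:apriori}, the matrix
$\tilde F-AK=[X(\tilde K-K)+\mu(Ky)^\top]/\sqrt p$ has norm $O_P(1)$. Hence
$Q_0^{-1}\preceq O_P(1)\tilde Q^{-1}$, and so $0\preceq Y_n\preceq O_P(1)\Delta_n$. The second
identity in \eqref{eq:wood} now shows that $cI+\Lambda\Delta$ is invertible. The seventh column of
$U$ is $y/\sqrt p$, so the first identity gives
\begin{equation}\label{eq:limit}
\frac1n\,y^\top Q(\gamma)y\ \to\ c\,e_7^\top\Delta(\gamma)\big(cI_9+\Lambda\Delta(\gamma)\big)^{-1}e_7
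\qquad\text{in probability.}
\end{equation}

If $\beta\ne0$, append the probe $\one/\sqrt p$ to $U_K$ and $V_Q$, and replace $\Sigma_K$ and
$\Sigma_X$ by $\diag(\Sigma_K,\beta)$ and $\diag(\Sigma_X,0)$. The same argument applies with
$12\times12$ matrices. Since $\one^\top y/n\to0$, Lemma~\ref{lem:gram} and \eqref{eq:iso} show that
their limits have no entries linking the three new indices to the nine old ones. So
\eqref{eq:limit} is unchanged.

\paragraph{The derivative.}
The left side of \eqref{eq:limit} is convex in $\gamma$, so its derivative lies between its left
and right difference quotients. These converge in probability, and the right side is
differentiable. Hence the derivatives converge in probability. Finally,
\[
\big[\Delta(cI+\Lambda\Delta)^{-1}\big]'=c\,(cI+\Delta\Lambda)^{-1}\Delta'(cI+\Lambda\Delta)^{-1},
\]
and multiplying the derivative of \eqref{eq:limit} by $-\gamma^2$ proves the theorem.\qed

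\subsection{Proof of Proposition~\ref{prop:same}}\label{app:same}

We first restate the system of \cite{LLHZL} in compact form. In $\RR^6$, let
\begin{gather*}
v_4=\tfrac ace_1+e_2+e_3,\qquad v=\tfrac acv_4+\tfrac{a^2}ce_1+e_6,\qquad
\Lambda_0=v_4v_4^\top+\tfrac{a^2}ce_1e_1^\top+a(e_1e_5^\top+e_5e_1^\top),\\
\Delta_0=\mat{m/c&\delta_1&\delta_2\\\delta_1&\delta_3&\delta_0\\\delta_2&\delta_0&\delta_4}
\otimes\mat{1&a\\a&\nu},\qquad T=\Delta_0(I_6+\Lambda_0\Delta_0)^{-1}.
\end{gather*}
On $\RR^6\times\RR$, define
$\langle(w,s),(w',s')\rangle=w^\top Tw'+m(s-v^\top Tw)(s'-v^\top Tw')$, and let
\[
q_0=(0,1),\quad q_1=(e_2,0),\quad q_2=(e_1,1),\quad q_4=(v_4,\tfrac ac),\quad
q_7=(1+\tfrac1c)q_4+(\tfrac ace_1+e_5,\tfrac ac).
\]
The system is
\begin{equation}\label{eq:scalar}
\begin{gathered}
1/m=\eta+\nu/c+a^2/c^2-v^\top Tv,\\
c\delta_1=\langle q_0,q_1\rangle,\quad c\delta_2=\langle q_1,q_2\rangle,\quad
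c\delta_3=\langle q_1,q_1\rangle,\quad c\delta_4=\langle q_4,q_4\rangle,\\
c\delta_5=\langle q_0,q_2\rangle,\quad c\delta_6=\langle q_4,q_2\rangle,\quad
c\delta_7=\langle q_4,q_7\rangle .
\end{gathered}
\end{equation}
In a Stieltjes transform solution, $\delta_1,\dots,\delta_4$ are transforms in $\eta$ of finite signed
measures on $[0,\infty)$, and $m$ is that of a probability measure. The functions in \eqref{eq:names}
have this form; no mass is lost for $m$, because $\EE\tr KSK=O(n)$.

\paragraph{The equations hold.}
We invert one bordered matrix in two ways; the bordering mimics the decomposition in
\cite{LLHZL}. Choose orthogonal deterministic probes $\alpha,\alpha'$ with squared norms $1/c$ and
$b^2/c$. Put $\varphi=a\alpha+\alpha'$ and
\[
S_+=\mat{S+\alpha\alpha^\top&\alpha\\\alpha^\top&1},\qquad
K_+=\mat{K+a\alpha\alpha^\top&\varphi\\\varphi^\top&0}.
\]
Build $Q_+,\bL_+,\bG_+$ from $S_+,K_+$ as $Q_0,\bL,\bG$ were built from $S,K$. Let $e=e_{n+1}$.

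The matrix $\bL_+$ has main part $\bL+B\otimes\alpha\alpha^\top$, border
$B\otimes\alpha+C\otimes\alpha'$ and corner $J+B$. By \eqref{eq:isoG} and the Woodbury identity, the
inverse of the main part has limits $\tilde\Gamma$, $0$ and $b^2\Gamma/c$ on the pairs
$(\alpha,\alpha)$, $(\alpha,\alpha')$ and $(\alpha',\alpha')$. Block inversion and \eqref{eq:MDE} give
\begin{equation}\label{eq:corner}
e^\top\bG_+e\to\Gamma,\qquad e^\top\bG_+S_+e\to\Gamma(I_3-B\tilde\Gamma)=c\tilde\Gamma .
\end{equation}

For the second inversion, let $U_0=[\alpha,\varphi,K\alpha,K\varphi,KS\alpha,KS\varphi]$, and identify
$(w,s)$ with the vector $(U_0w;s)$. By Lemma~\ref{lem:gram}, the following identities hold up to
$o_P(1)$ errors in the coefficients. The vectors $e$, $K_+e$, $S_+e$, $K_+S_+e$, $K_+S_+^2e$ are
$q_0,q_1,q_2,q_4,q_7$. Since $S_+=\diag(S,0)+(S_+e)(S_+e)^\top$,
\[
Q_+^{-1}=\mat{Q_0^{-1}+U_0\Lambda_0U_0^\top&U_0v\\v^\top U_0^\top&\eta+\nu/c+a^2/c^2}.
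\]
By \eqref{eq:iso}, $U_0^\top Q_0U_0\to\Delta_0$. The upper left block of $Q_+^{-1}$ dominates
$(K+a\alpha\alpha^\top)S(K+a\alpha\alpha^\top)+\eta I$. So the argument following \eqref{eq:wood}
shows that $T$ is well defined, and is the limit of the inverse of this block compressed by $U_0$.

By \eqref{eq:corner}, $e^\top Q_+e\to m$. Block inversion now gives the first equation of
\eqref{eq:scalar}, and shows that the bilinear form of $Q_+$ tends to $\langle\cdot,\cdot\rangle$.
By \eqref{eq:pencil}, the equations for $\delta_1,\delta_3,\delta_4$ are the entries
$(3,2),(2,2),(1,1)$ of the first limit in \eqref{eq:corner}. Those for
$\delta_2,\delta_5,\delta_6,\delta_7$ are the entries $(2,3),(3,3),(1,3),(1,1)$ of the second.

\paragraph{Uniqueness.}
Write $\partial$ for the difference between two Stieltjes transform solutions, and let
$d=\|\partial\Delta_0\|$. As $\eta\to\infty$ we have $\Delta_0\to0$, so
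$\partial T=\partial\Delta_0+o(d)$. The first equation gives $\partial m=O(d/\eta^2)$. Hence
$\partial\delta_0=o(d)$, and the second term of $\langle\cdot,\cdot\rangle$ changes by $o(d)$. Now
$e_1^\top\Delta_0e_2$ and $e_2^\top\Delta_0e_2$ involve only $m$, while $v_4^\top\Delta_0v_4$ involves
only $m,\delta_1,\delta_3$. So \eqref{eq:scalar} gives, in turn,
$\partial\delta_1,\dots,\partial\delta_4=o(d)$. Thus $d=o(d)$, and $d=0$ for large $\eta$. By
analyticity, $m,\delta_1,\dots,\delta_4$ agree for all $\eta>0$, and they determine
$\delta_5,\delta_6,\delta_7$.\qed

\end{document}
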